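# Minimax Rates for Gaussian Copula Correlations with One Nonignorably Missing Variable and Imprecise Auxiliary Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Reiter and Kowal show that a few exactly known marginal quantiles allow consistent estimation of a Gaussian copula under nonignorable missingness. We determine how accurate those quantiles must be. We consider a fixed number of continuous study variables, one of them incomplete, with a latent correlation matrix bounded away from singularity. The auxiliary quantile levels may be wrong by $\varepsilon$. For every fixed missingness rate outside a discrete set, the minimax rate for the correlations among the study variables is
$$\max\big[n^{-1/2},\ \min\{\varepsilon^{1/2}n^{-1/4},\ n^{-2/7}\}\big].$$
An estimator based on ranks and a single quantile attains this rate without knowing $\varepsilon$. Knowing the entire marginal to the same accuracy does not improve it. With an external sample of size $N$ from the marginal, $n^{1/7}\le N\le n$, the rate is $(nN)^{-1/4}$. The excluded missingness rates are the zeros of the fourth and fifth cumulants of a truncated normal distribution. There the problem is strictly harder: without auxiliary information, we prove lower bounds of order $n^{-3/11}$ and $n^{-5/18}$, respectively.

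*Keywords:* data integration; minimax lower bound; MNAR; sample selection; singular information

## 1 Introduction

With complete data, a Gaussian copula correlation can be estimated from ranks at the rate $n^{-1/2}$, whatever the continuous marginals (Klaassen and Wellner, 1997). Under nonignorable missingness, the observed values are no longer a sample from the marginal. Feldman, Reiter and Kowal (2024), henceforth FRK, respond by placing the missingness indicators inside the copula and supplying marginal quantiles from an outside source. Their approach builds on the use of auxiliary margins in additive nonignorable models (Hirano et al., 2001; Sadinle and Reiter, 2019). Their main theorem gives posterior consistency from the endpoints and one interior quantile of each marginal.

That theorem takes the quantiles to be exact and gives no rate. In practice, quantiles come from a survey, an expert or a related population. FRK use national figures for children in one state, and they leave uncertain quantiles as an open direction. How much error can the quantiles carry, and can many of them make up for low accuracy?

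We answer these questions for continuous study variables of which one is incomplete, assuming that the latent correlation matrix is bounded away from singularity. Outside a discrete set of missingness rates, we obtain matching upper and lower bounds for the correlations among the study variables. Uniform root-$n$ estimation is possible exactly when the error $\varepsilon$ in the quantile levels is $O(n^{-1/2})$. Beyond that point, the best attainable error grows like $\sqrt{\varepsilon}$ until it levels off at $n^{-2/7}$. The number of quantiles has no effect on the rate. At the exceptional missingness rates we prove larger lower bounds.

The closest results on rates concern the parametric selection model of Heckman (1979). Its information can be singular when selection is ignorable (Lee and Chesher, 1986; Rotnitzky et al., 2000). Song (2026) proves that the minimax error for its outcome slopes is of order $n^{-1/3}$, for normal outcome errors and covariates on a cube. The first inequality of our Lemma 2 is a rank-based counterpart of a step in that proof, and both rest on the convexity of the inverse Mills ratio. Song's model has no unknown outcome marginal and no auxiliary information. In ours, the unknown marginal absorbs skewness that would otherwise reveal the selection, and the exponent is set by higher-order cancellations. Work on semiparametric selection, such as Chernozhukov et al. (2018) and Honoré and Hu (2020), treats identification through exclusion restrictions or bounds. We know of no earlier minimax rate for the model of FRK.

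Section 2 defines the model and states the theorems. Section 3 describes the family of curves behind both bounds and gives the estimator. Section 4 discusses limitations. The supplement contains all proofs.

## 2 Gaussian Copula with Imprecise Auxiliary Quantiles

Fix $p\ge2$, $a\in\mathbb R$ and $\zeta\in(0,1)$. Let $\boldsymbol C$ be a correlation matrix with smallest eigenvalue at least $\zeta$, and let $F_1,\dots,F_p$ be continuous distribution functions. The model is
$$
(Z_1,\dots,Z_p,W)\sim N_{p+1}(\boldsymbol 0,\boldsymbol C),\qquad Y_j=F_j^{-1}\{\Phi(Z_j)\},\qquad R=\mathbf 1\{W>a\}. \tag{1}
$$
For each of $n$ independent individuals we observe $(R,Y_2,\dots,Y_p)$, and we observe $Y_1$ when $R=0$. The response probability is $q=\Phi(a)$. This is the model of FRK with one missingness indicator. Our target is the block $\boldsymbol C_{\boldsymbol y}$ of correlations among $Z_1,\dots,Z_p$, and the loss $\|\cdot\|_{\max}$ is the largest entrywise error.

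The auxiliary source reports a continuous distribution function $F_*$ on a set $\mathcal A\subseteq\mathbb R$. This set contains a point $y_0$ with $\tau=F_*(y_0)\in(0,1)$. For $\varepsilon\in[0,1]$, let $\mathcal P_\varepsilon$ be the class of models (1) with
$$
|F_1(y)-F_*(y)|\le\varepsilon\quad\text{for all }y\in\mathcal A. \tag{2}
$$
Exact auxiliary information corresponds to $\varepsilon=0$, and no auxiliary information to $\varepsilon=1$.

### 2.1 Minimax Rates

Let $\lambda=\phi/\Phi$. For $j\ge2$, the derivative $\lambda^{(j)}(a)$ is the $(j+1)$th cumulant of $-W$ given $W\le a$. Define
$$
k=\begin{cases}3,&\lambda^{(3)}(a)\ne0,\ \lambda^{(4)}(a)\ne0,\\ 4,&\lambda^{(3)}(a)\ne0,\ \lambda^{(4)}(a)=0,\\ 5,&\lambda^{(3)}(a)=0,\end{cases}
$$
and
$$
\Delta_n=\min\big\{\max(\varepsilon,n^{-1/2}),\ n^{-1/(4k+2)}\big\},\qquad \psi_n(\varepsilon)=n^{-1/4}\Delta_n^{1/2}.
$$
Since $\lambda$ is analytic, $k=3$ outside a discrete set of values of $a$.

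**Theorem 1.** *For every $a$ and $\zeta$ there is $c>0$ such that, for all $n\ge1$, all $\varepsilon\in[0,1]$ and every possibly randomized estimator,*
$$
\sup_{\mathcal P_\varepsilon}\Pr\big\{\|\hat{\boldsymbol C}_{\boldsymbol y}-\boldsymbol C_{\boldsymbol y}\|_{\max}\ge c\,\psi_n(\varepsilon)\big\}\ge\tfrac14 .
$$
*This holds even when $\mathcal A=\mathbb R$ and the analyst knows $a$, the support of $F_1$, and $F_2,\dots,F_p$.*

**Theorem 2.** *Suppose that $k=3$; or that $k=4$ and $\lambda^{(5)}(a)\neq0$; or that $k=5$ and $\lambda^{(4)}(a)\lambda^{(5)}(a)\lambda^{(6)}(a)\ne0$. For every $\eta\in(0,1)$ there is an estimator such that, for all $n\ge n_*$ and all $\varepsilon\in[0,1]$,*
$$
\sup_{\mathcal P_\varepsilon}\Pr\big\{\|\hat{\boldsymbol C}_{\boldsymbol y}-\boldsymbol C_{\boldsymbol y}\|_{\max}> K\psi_n(\varepsilon)\big\}\le\eta .
$$
*The constants $K$ and $n_*$ depend only on $(a,\zeta,\tau,p,\eta)$. The estimator does not depend on $\varepsilon$, and the only auxiliary information it uses is $(y_0,\tau)$.*

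For $k=3$, the minimax rate is therefore as follows.

| Error in the quantile levels | Minimax rate |
|---|---|
| $\varepsilon\le n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/2}\le\varepsilon\le n^{-1/14}$ | $\varepsilon^{1/2}n^{-1/4}$ |
| $\varepsilon\ge n^{-1/14}$ | $n^{-2/7}$ |

In particular, a single estimator has error of order $n^{-1/2}$ when the reported quantile is correct and at most of order $n^{-2/7}$ when it is arbitrarily wrong.

Both exceptional cases occur. The function $\lambda''$ is positive, and $\lambda''$ and $\lambda^{(3)}$ vanish at $\pm\infty$. Hence $k=5$ where $\lambda''$ is largest, and $k=4$ where $\lambda^{(3)}$ is largest or smallest. For $\varepsilon=1$, Theorem 1 gives the lower bounds $n^{-3/11}$ and $n^{-5/18}$ at these points. Numerically, $k=5$ at a missingness rate near 16%, and $k=4$ near 2% and 51%. We have not proved that the derivative conditions of Theorem 2 hold there, so sharpness at the exceptional rates is conditional.

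### 2.2 Quantiles from an External Sample

Sampling error is a common source of imprecision in auxiliary quantiles. The next result shows that the same rates apply, even when the analyst has the whole external sample.

**Corollary 1.** *Replace (2) by an independent random sample of size $N\ge1$ from $F_1$. Then Theorems 1 and 2 hold, under their respective conditions on $a$, with the rate $\psi_n(N^{-1/2})$. The upper bound uses only the median of the external sample.*

For $k=3$, the external sample improves the rate exactly when $N/n^{1/7}\to\infty$. For $n^{1/7}\le N\le n$ the rate is $(nN)^{-1/4}$, so the effective sample size is the geometric mean of $n$ and $N$.

## 3 Combining Ranks with an Auxiliary Quantile

Fix $j\ge2$ and write $Z=Z_1$ and $X=Z_j$. Let
$$
r=\operatorname{corr}(Z,X),\qquad \gamma=\operatorname{corr}(X,W),\qquad \rho=\operatorname{corr}(Z,W).
$$
The law of $(X,R)$ determines $a$ and $\gamma$, so the difficulty lies in separating $r$ from $\rho$. We use $t$ for a running value of $\rho$ and a dot for differentiation in $t$. Put
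$$
s=(1-t^2)^{1/2},\qquad \delta=\gamma-rt .
$$
Thus $\delta=\operatorname{cov}(X,W\mid Z)$. The case $\delta=0$ is *self-censoring*: given $Z$, missingness does not depend on $X$.

Let $G(z,a;t)$ be the standard bivariate normal distribution function with correlation $t$. Among respondents, $U=G(Z,a;t)/q$ is uniform; it is the population rank of $Y_1$. For $u\in(0,1)$, define $z=z_t(u)$ by $G(z,a;t)=qu$, and set
$$
w=\frac{a-tz}{s},\qquad P_t(u)=\phi(z)\Phi(w),\qquad J_t(u)=-\frac{\lambda'(w)}{s^2}P_t(u).
$$
We summarize the observed ranks by two functions that do not depend on the marginals:
$$
M_1(u)=-E[X\,\mathbf 1\{R=0,U\le u\}],\qquad M_2(u)=E[(X^2-1)\mathbf 1\{R=0,U\le u\}].
$$
They are polynomials in $(r,\gamma)$, by (A.1) below, and we extend them in that way to all real $(r,\gamma)$.

### 3.1 Ridges in the Parameter Space

Let $b(t)=J_t(1/2)/P_t(1/2)$ and $V_t=J_t-b(t)P_t$. A *ridge* is a curve $t\mapsto(r(t),\gamma,t)$, with $a$ and $\gamma$ fixed, that solves the linear equation
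$$
\dot r=b(t)\,\delta=b(t)(\gamma-rt). \tag{3}
$$

**Lemma 1.** *Along a ridge,*
$$
\frac{d}{dt}M_1(u)=-\delta V_t(u),\qquad \frac{d}{dt}M_2(1/2)=\delta^2\,\frac{P_t\,\lambda''(w)}{s^3}\bigg|_{u=1/2}.
$$
*In particular, $M_1(1/2)$ is constant and $M_2(1/2)$ is nondecreasing.*

The target moves at speed of order $\delta$, while $M_2(1/2)$ moves at speed of order $\delta^2$. This is the source of the square root in $\psi_n$. Below, $\|\cdot\|$ is the supremum norm on $[1/4,3/4]$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the fixed quantities in the theorems.

**Lemma 2.** *Consider $(r_1,\gamma,\rho_1)$ and $(r_2,\gamma,\rho_2)$ with $|r_i|,|\gamma|\le1$ and $|\rho_i|\le1-\zeta$. Let $D$ be the sum of the $\|\cdot\|$-distances between their functions $M_1$ and between their functions $M_2$. Then*
$$
|r_1-r_2|\lesssim D+(D\,|\rho_1-\rho_2|)^{1/2}. \tag{4}
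$$
*Under the condition on $a$ in Theorem 2, we also have*
$$
|r_1-r_2|\,|\rho_1-\rho_2|^k\lesssim D. \tag{5}
$$

For the lower bound, we choose the marginal to conceal the selection. Let $\Pi(r,\gamma,t)$ be the model in which $X=Z_2$, the variables $Z_3,\dots,Z_p$ are independent of each other and of $(Z,X,W)$, and
$$
F_1(y)=\Phi[z_t\{F_*(y)\}]. \tag{6}
$$
The other marginals are fixed. Then $Y_1=F_*^{-1}(U)$, so the observed values of $Y_1$ have distribution $F_*$ for every $t$.

**Lemma 3.** *Consider a ridge over an interval $I$ on which $|r|,|\delta|,|t|\le1/2$. The Hellinger distance $H$ between the observed-data laws of the models $\Pi$ at its two ends satisfies*
$$
H\lesssim\Big\|\int_I\delta\,\partial_uV_t\,dt\Big\|_{L^2(0,1)}+\int_I(\delta^2+|\delta rt|)\,dt. \tag{7}
$$

The proof also shows that the score along a ridge is exactly zero at every self-censoring parameter, however strong the selection.

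In outline, the exponent arises as follows. A ridge of length $\Delta$ on which $\delta$ has size $d$ can move $r$ by $d\Delta$. The second term of (7) is then of order $d^2\Delta$ in our constructions. Placing the zeros of $t$ and $\delta(t)$ at the two Gauss–Legendre nodes of $I$ reduces the first term to order $d\Delta^4$. Setting both terms equal to $n^{-1/2}$ gives $\Delta=n^{-1/14}$, $d=n^{-3/14}$ and $d\Delta=n^{-2/7}$. Further terms cancel when $k>3$; for $k=5$ we place zero at a Gauss–Lobatto node. Related moment matching is familiar in lower bounds for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

### 3.2 Estimation of the Copula Correlation

Algorithm 1 first finds all parameters compatible with the ranks. It uses the auxiliary quantile only to choose among them, which limits the damage an inaccurate quantile can do. Let $n_0$ be the number of respondents.

> **Algorithm 1.** Estimating $r=\operatorname{corr}(Z_1,Z_j)$
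>
> **Require:** $(y_0,\tau)$ and a constant $K_0$.
>
> - **Step 1.** Simulate $n$ standard normal values. Let $\hat X_i$ be the one whose rank equals the rank of $Y_{ij}$. For respondents, let $\hat U_i$ be the rank of $Y_{i1}$ divided by $n_0$.
> - **Step 2.** Compute the sample versions $\hat M_1,\hat M_2$ from $(\hat X_i,\hat U_i,R_i)$. Set $\hat a=\Phi^{-1}(n_0/n)$ and $\hat\gamma=\hat M_1(1)/\phi(\hat a)$.
> - **Step 3.** Retain the pairs $(r,t)$, with $|r|\le1$ and $|t|\le1-\zeta$, for which $\|M_1-\hat M_1\|+\|M_2-\hat M_2\|\le K_0n^{-1/2}$. Here $M_1,M_2$ are evaluated at $(r,\hat\gamma,t)$ and $\hat a$.
> - **Step 4.** Return a retained pair $(\hat r,\hat\rho)$ that minimizes
> $$\Big|G\{\Phi^{-1}(\tau),\hat a;t\}-n^{-1}\textstyle\sum_i\mathbf 1\{R_i=0,\ Y_{i1}\le y_0\}\Big|.$$

Ties are broken lexicographically. If $n_0\in\{0,n\}$ or no pair is retained, we return zero. For two fully observed variables we use $\sin(\pi\hat\tau_K/2)$, where $\hat\tau_K$ is Kendall's coefficient.

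## 4 Concluding Remarks

For the minimax rate, the accuracy of the auxiliary quantiles matters and their number does not. The gain from combining them with ranks is specific to $\boldsymbol C_{\boldsymbol y}$. The models $\Pi(0,0,t)$ all have the same observed-data law, and they lie in $\mathcal P_\varepsilon$ when $|t|$ is at most a small multiple of $\varepsilon$. Hence the selection correlation $\rho$ cannot be estimated uniformly with error of smaller order than $\varepsilon$.

These are worst-case results, and we have not tracked constants. For $k=3$ and $\varepsilon=1$, the hardest models we construct have $r$ of order $n^{-1/7}$ and $\rho$ of order $n^{-1/14}$. Our upper bound does not cover discrete marginals or the correlation between two incomplete variables. It also remains open whether the posterior of FRK, equipped with a prior on the quantile levels, attains $\psi_n$.

---

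# Supplement

## A Preliminary Results

We use two classical facts. First, $\partial_tG=\partial_z\partial_aG$ (Plackett, 1954). Second, $-1<\lambda'<0$ and $\lambda''>0$ on $\mathbb R$ (Sampford, 1953). In particular, $J_t>0$ and $b>0$. Also $\lambda'(w)=-\lambda(w)\{w+\lambda(w)\}$, so every derivative of $\log\Phi$ grows at most polynomially.

We have $\partial_zG=P_t$ and $\partial_tG=P_t\lambda(w)/s$. Hence, at fixed $u$,
$$
\dot z=-\lambda(w)/s .
$$
Exponential tilting gives $E[e^{hX-h^2/2}\mathbf 1\{Z\le z,W\le a\}]=G(z-hr,a-h\gamma;t)$. Put $\mathcal D=r\partial_z+\gamma\partial_a$ and $Q_t(u)=\partial_aG(z,a;t)$, evaluated at $z=z_t(u)$. Differentiating at $h=0$ yields
$$
M_1=\mathcal DG=rP_t+\gamma Q_t,\qquad M_2=\mathcal D^2G. \tag{A.1}
$$
Since $\mathcal Dw=\delta/s$ and $\partial_uz=q/P_t$, the mean of $X$ given $R=0$ and $U=u$ is
$$
m(u)=-\partial_uM_1/q=rz-\delta\lambda(w)/s. \tag{A.2}
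$$

Finally, $z_{-t}(1-u)=-z_t(u)$. The *reflection* $(r,\gamma,t,u)\mapsto(-r,\gamma,-t,1-u)$ therefore leaves $w,\delta,P,J,b,V$ and $m$ unchanged.

**Lemma A1.** *Let $g=\Phi^{-1}(u)$ and $c_j=(-1)^{j+1}\lambda^{(j+1)}(a)/j!$. For $j\ge1$, the Taylor coefficients of $t^j$ at $t=0$ have the following form.*

*(i) For $P_t/P_0$, the coefficient is a polynomial in $g$ of degree less than $j$.*

*(ii) For $J_t/P_0$ and $V_t/P_0$, it is $c_jg^j$ plus a polynomial of lower degree.*

*Moreover, $V_0=0$. The coefficients $\pi_j$ of $V_t/P_0$ satisfy $\pi_1=c_1g$, $\pi_2=c_2g^2$ and $\pi_3=c_3g^3+c'g$, where $c_1>0$ and $c'$ is a constant.*

*Proof.* Let $\mathcal R$ be the ring of formal power series in $t$ and $tg$. The coefficient of $t^j$ has degree at most $j$ for an element of $\mathcal R$, and less than $j$ for an element of $t\mathcal R$. Integration from $0$ to $t$ maps $\mathcal R$ into $t\mathcal R$.

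Starting from $z_0=g$, induction on the order in $\dot z=-\lambda\{(a-tz)/s\}/s$ gives $z\in g+t\mathcal R$. Thus $w\in a-tg+t\mathcal R$. Direct differentiation gives $\partial_t\log P_t=-t\lambda'(w)/s^2$, so $P_t/P_0\in1+t\mathcal R$. It follows that
$$
J_t/P_0\in-\lambda'(a-tg)+t\mathcal R,\qquad V_t/P_0\in\lambda'(a)-\lambda'(a-tg)+t\mathcal R .
$$
This proves (i), (ii) and $V_0=0$. Since $V_t(1/2)=0$, each $\pi_j$ vanishes at $g=0$. By reflection, $\pi_j$ has the parity of $j$. These facts give the stated forms, with $c_1=\lambda''(a)>0$. ∎

**Lemma A2.** *The following triples are linearly independent on $[1/4,3/4]$:*

*(i) $P_{t_1}$, $P_{t_2}$ and $Q_{t_2}-Q_{t_1}$, for $-1<t_1<t_2<1$;*

*(ii) $P_t$, $J_t$ and $\dot J_t$, for $0<|t|<1$.*

*Proof.* All these functions are analytic in $u$, so a linear relation extends to $(0,1)$. We let $u\to0$ and put $L=\{2\log(1/u)\}^{1/2}$. Constants in this proof may depend on the parameters. Let $v=(z-ta)/s$, so that $w=sa-tv$ and $\phi(z)\phi(w)=\phi(a)\phi(v)$.

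If $t\ge0$, then $u\asymp\Phi(z)\asymp\phi(z)/|z|$, so $z=-L+(\log L)/L+O(1/L)$. Also $\lambda(w)$ is constant if $t=0$ and is $O(1/L)$ if $t>0$. By (A.2),
$$
m=r\Big(-L+\frac{\log L}{L}\Big)+\text{const}+O(1/L),\qquad t\ge0. \tag{A.3}
$$
If $t<0$, then $w\to-\infty$ and $P_t\asymp\phi(v)/|v|$. Integrating in $z$ gives $u\asymp\phi(v)/v^2$, so $v=-L+2(\log L)/L+O(1/L)$. Since $\lambda(w)=-w+O(1/L)$,
$$
m=\frac{r-\gamma t}{s}\Big(-L+\frac{2\log L}{L}\Big)+\text{const}+O(1/L),\qquad t<0. \tag{A.4}
$$
We also have $J_t=\phi(a)\phi(v)\{w+\lambda(w)\}/s^2$. Uniformly for $t$ in a compact subset of $(0,1)$, this gives
$$
\log P_t=-\frac{L^2}{2}+O(L),\qquad \log J_t=-\frac{L^2}{2(1-t^2)}+O(L). \tag{A.5}
$$

(i) A linear relation says that two triples $(r_1,\gamma,t_1)$ and $(r_2,\gamma,t_2)$ have the same $M_1$, and hence the same $m$. We show that $r_1=r_2=\gamma=0$. By reflection, it suffices to treat two cases.

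Suppose $t_1<0\le t_2$. Comparing the coefficients of $L$ and $(\log L)/L$ in (A.3) and (A.4) gives $r_2=0$ and $r_1=\gamma t_1$. Now compare the reflected triples. If $t_2>0$, the same argument gives $r_1=0$. If $t_2=0$, then (A.3) applies to both and gives $r_1=r_2=0$. In either case $\gamma=0$.

Suppose $0<t_1<t_2$. Then (A.3) gives $r_1=r_2=r$. The identity $\partial_tM_1=-\delta J_t$, derived in (B.1) below, gives
$$
\int_{t_1}^{t_2}(\gamma-rt)J_t(u)\,dt=0\quad\text{for all }u .
$$
If $(r,\gamma)\ne(0,0)$, then $\gamma-rt$ has no zero on $(t_1,t_1+3h]$ for some small $h>0$. The integral over this interval is at least as large in absolute value as the integral over $[t_1+h,t_1+2h]$. By (A.5), the latter dominates the integral over $[t_1+3h,t_2]$ as $u\to0$. This is a contradiction.

(ii) By reflection, take $t>0$. Then $v\asymp-L$, $w\asymp L$, $\dot w=O(L)$ and $\dot v=-\{w+\lambda(w)\}/s^2$. Therefore $\dot J_t/J_t=-v\dot v+O(1)\asymp-L^2$. Together with (A.5), this gives $J_t=o(|\dot J_t|)$ and $\dot J_t=o(P_t)$, which implies independence. ∎

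## B Proofs of Results in the Main Text

### B.1 Proof of Lemma 1

Differentiate (A.1) at fixed $(r,\gamma,u)$. For $i=1,2$,
$$
\partial_tM_i=\mathcal D^i\partial_tG+\dot z\,\mathcal D^i\partial_zG=\big[\mathcal D^i\{P_t\lambda(w)\}-\lambda(w)\mathcal D^iP_t\big]/s .
$$
Since $\mathcal Dw=\delta/s$ does not depend on $(z,a)$,
$$
\partial_tM_1=-\delta J_t,\qquad \partial_tM_2=\frac{2\delta\lambda'(w)}{s^2}\mathcal DP_t+\frac{\delta^2\lambda''(w)}{s^3}P_t. \tag{B.1}
$$
Also $\partial_rM_1=P_t$ and $\partial_rM_2=2\mathcal DP_t$. Now add $\dot r\,\partial_rM_i$, using (3). For $M_1$ this gives $-\delta V_t$. For $M_2$, the terms containing $\mathcal DP_t$ cancel at $u=1/2$, where $b=-\lambda'(w)/s^2$. ∎

### B.2 Proof of Lemma 2

If $\rho_1=\rho_2$, both claims follow from (A.1). Assume $\rho_1<\rho_2$ and let $I=[\rho_1,\rho_2]$.

*Proof of (4).* Follow the ridge from $(r_1,\gamma,\rho_1)$ to $(\tilde r,\gamma,\rho_2)$. Equation (3) is linear, so the ridge exists on $I$ and is uniformly bounded. Since $M_1(1/2)$ is constant along it, $|\tilde r-r_2|P_{\rho_2}(1/2)\le D$. Thus $|\tilde r-r_2|\lesssim D$, and the values of $M_2(1/2)$ at the two ends of the ridge differ by $O(D)$.

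Lemma 1 and $\lambda''>0$ now give $\int_I\delta^2\,dt\lesssim D$. By the Cauchy–Schwarz inequality,
$$
|\tilde r-r_1|=\Big|\int_Ib\,\delta\,dt\Big|\lesssim(D|I|)^{1/2}.
$$
This proves (4).

*Proof of (5).* In this part, $\delta(t)=\gamma-r_1t$ is affine. Let $e=r_2-r_1$. By (B.1), the difference between the two functions $M_1$ is
$$
E=eP_{\rho_2}-\int_I\delta(t)J_t\,dt. \tag{B.2}
$$
We prove that $|e|\,|I|^k\lesssim\|E\|$. By compactness, it suffices to do so for $(\rho_1,\rho_2)$ in a neighborhood of each point $(t_1,t_2)$ with $t_1\le t_2$, uniformly in $(r_1,r_2,\gamma)$.

Write $I=[\bar t-\ell,\bar t+\ell]$, $\mu=\int_I\delta\,dt$ and $\nu=\int_I(t-\bar t)\delta\,dt$. For smooth $f$, integration by parts gives
$$
\int_I\delta f\,dt=\frac{\mu}{2}\int_{-1}^1f(\bar t+\ell x)\,dx+\frac{3\nu}{4}\int_{-1}^1(1-x^2)\dot f(\bar t+\ell x)\,dx. \tag{B.3}
$$

*Case 1: $t_1<t_2$.* Here we write $E=r_2P_{\rho_2}-r_1P_{\rho_1}+\gamma(Q_{\rho_2}-Q_{\rho_1})$. Lemma A2(i) and continuity give $\|E\|\gtrsim|r_1|+|r_2|\ge|e|$ near $(t_1,t_2)$.

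*Case 2: $t_1=t_2\ne0$.* By (B.2) and (B.3), $E$ is a combination of three functions with coefficients $e,-\mu,-\nu$. As $(\rho_1,\rho_2)\to(t_1,t_1)$, these functions converge to $P_{t_1},J_{t_1},\dot J_{t_1}$. Lemma A2(ii) gives $\|E\|\gtrsim|e|$ nearby.

*Case 3: $t_1=t_2=0$.* Put $T=\max(|\rho_1|,|\rho_2|)$ and $B=|\mu|+|\nu|/T$. Let $\mathcal J$ be $\{1,2,3\}$, $\{1,2,4\}$ or $\{3,4,5\}$ according as $k=3$, $4$ or $5$. The condition on $a$ ensures that $c_j\ne0$ for $j\in\mathcal J$. We first claim that
$$
\max_{j\in\mathcal J}T^{-j}\Big|\int_I\delta(t)t^j\,dt\Big|\gtrsim B. \tag{B.4}
$$
By scaling, assume $T=B=1$. By (B.3), the left side extends continuously to the compact set where $|\mu|+|\nu|=1$, $|\bar t|+\ell=1$ and $\ell\ge0$. It is enough to show that it never vanishes there.

- If $\ell=0$, vanishing means that $\mu\bar t+j\nu=0$ for three values of $j$. This forces $\mu=\nu=0$.
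- If $\ell>0$ and $k\in\{3,5\}$, vanishing implies $\int_It^{k-1}\delta^2\,dt=0$. This forces $\delta\equiv0$.
- If $\ell>0$ and $k=4$, vanishing makes $t\delta(t)$ orthogonal to $1,t,t^3$ on $I$. The first two conditions make it a nonzero multiple of $(t-\bar t)^2-\ell^2/3$. The third then forces $\bar t=0$, which is impossible because $t\delta(t)$ vanishes at zero.

This proves (B.4).

For $j\in\mathcal J$, choose a bounded linear functional $\chi_j$ on $C[1/4,3/4]$ with $\chi_j(P_0g^i)=\mathbf 1\{i=j\}$ for $0\le i\le k$. By Lemma A1,
$$
\chi_j(P_t)=O(|t|^{j+1}),\qquad \chi_j(J_t)=c_jt^j+O(|t|^{j+1}),
$$
and the last remainder has derivative $O(|t|^j)$. By (B.3), its integral against $\delta$ is $O(BT^{j+1})$. Applying $\chi_j$ to (B.2) and using (B.4), we obtain
$$
B\lesssim T^{-k}\|E\|+T(B+|e|).
$$
Evaluating (B.2) at $u=1/2$ gives $|e|\lesssim\|E\|+B$. For small $T$, these two inequalities imply $|e|\lesssim T^{-k}\|E\|$. Since $|I|\le2T$, (5) follows. ∎

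### B.3 Proof of Lemma 3

The law of $(R,X)$ is constant along a ridge, so nonrespondents contribute nothing to $H$. Respondents have $Y_1=F_*^{-1}(U)$. It therefore suffices to bound the $L^2(du\,dx)$ distance between the square roots of the densities of $(U,X)$ given $R=0$.

We use $(r,\delta,t)$ as coordinates. With $\sigma^2=s^2-\delta^2/(1-r^2)$, the density is
$$
f(u,x)=\frac{1}{\sqrt{1-r^2}}\,\phi\Big(\frac{x-rz}{\sqrt{1-r^2}}\Big)\,
\frac{\Phi\big[\{sw-\delta(x-rz)/(1-r^2)\}/\sigma\big]}{\Phi(w)} .
$$
On the cube $[-1/2,1/2]^3$ we have $\sigma^2\ge5/12$. Each parameter derivative of $\log f$, taken at fixed $(u,x)$, is bounded there by a polynomial in $|x|+|z|$. Under $f$, each moment of $(x,z)$ is uniformly bounded, because these are standard normal variables conditioned on an event of probability $q$.

Consequently, each parameter derivative of $\sqrt f$ is uniformly bounded in $L^2$. Taylor's formula with integral remainder and Minkowski's inequality then justify the $L^2$ expansions below.

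Differentiation along ridges is the operator $\mathcal L=\partial_t+b\delta\,\partial_r-(r+tb\delta)\,\partial_\delta$. We compute $\mathcal Lf$ through the Laplace transform
$$
A(h)=\int e^{hx}f(u,x)\,dx=e^{hrz+h^2(1-r^2)/2}\,\frac{\Phi(w-h\delta/s)}{\Phi(w)} .
$$
Gaussian tails in $x$ permit differentiation under the integral. Using $\dot z=-\lambda(w)/s$, we find
$$
\mathcal L\log A=hb\delta(z-hr)+\Big(\dot w+\frac{hr}{s}\Big)\Big\{\lambda\Big(w-\frac{h\delta}{s}\Big)-\lambda(w)\Big\}-h\delta t\Big(\frac1{s^3}-\frac bs\Big)\lambda\Big(w-\frac{h\delta}{s}\Big).
$$
This vanishes at $\delta=0$. Its $\delta$-derivative there is
$$
hb(z-hr)-\frac hs\Big(\dot w+\frac{hr}{s}\Big)\lambda'(w)-ht\Big(\frac1{s^3}-\frac bs\Big)\lambda(w). \tag{B.5}
$$

At $t=0$ we have $w=a$, $\dot w=-z$ and $b=-\lambda'(a)$, so (B.5) is zero.

At $r=0$, (B.5) is proportional to $h$, and $A=e^{h^2/2}$. Hence $\partial_\delta\mathcal Lf$ is a multiple of $x\phi(x)$ when $r=\delta=0$. The multiple is $\partial_uV_t/q$, because $\int xf\,dx=m$, and $\mathcal Lm=\delta\,\partial_uV_t/q$ by Lemma 1 and (A.2).

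Let $\Psi(r,\delta,t)=\mathcal L\sqrt f$. By uniqueness of Laplace transforms, we have shown that
$$
\Psi(r,0,t)=0,\qquad \partial_\delta\Psi(r,0,0)=0,\qquad \partial_\delta\Psi(0,0,t)=\frac{x\sqrt{\phi(x)}}{2q}\,\partial_uV_t. \tag{B.6}
$$
The difference $\partial_\delta\Psi(r,0,t)-\partial_\delta\Psi(0,0,t)$ vanishes when $r=0$ and when $t=0$, so it is $O(|rt|)$ in $L^2$. Therefore
$$
\Psi=\frac{x\sqrt{\phi(x)}}{2q}\,\delta\,\partial_uV_t+O(\delta^2+|\delta rt|)\quad\text{in }L^2 .
$$
Integrating along the ridge gives (7). ∎

### B.4 Proof of Theorem 1

We use Le Cam's two-point argument. Suppose two models in $\mathcal P_\varepsilon$ satisfy $\sqrt n\,H\le1/2$, where $H$ is the $L^2$ distance between their root densities. Their $n$-sample laws are then within $1/2$ in total variation. Under one of them, any estimator errs by at least half the difference in $r$ with probability at least $1/4$.

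Let $c_0>0$ be a small constant, chosen last. Implied constants do not depend on it.

If $\varepsilon<n^{-1/2}$, take $\Pi(0,0,0)$ and $\Pi(c_0n^{-1/2},0,0)$. Both have $F_1=F_*$, and even their latent normal laws are at Hellinger distance $O(c_0n^{-1/2})$. This proves the claim in that range.

Now let $\varepsilon\ge n^{-1/2}$. Put $\Delta=c_0\Delta_n$ and $d=c_0n^{-1/4}\Delta_n^{-1/2}$. Then $\Delta\le c_0\varepsilon$, $d\le c_0$ and
$$
d\Delta=c_0^2\psi_n(\varepsilon),\qquad d^2\Delta+d\Delta^{k+1}\le2c_0^3n^{-1/2}.
$$
Let $\kappa=(1-\zeta)/8$. We construct a ridge on which $|r|,|\gamma|,|t|\le2\kappa$ and $t=O(\Delta)$, and whose ends satisfy
$$
|r_2-r_1|\asymp d\Delta,\qquad H\lesssim d^2\Delta+d\Delta^{k+1}. \tag{B.7}
$$
This will complete the proof. Indeed, the smallest eigenvalue of $\boldsymbol C$ is at least $1-4\kappa\ge\zeta$. Moreover, the marginal (6) has the same support as $F_*$, and
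$$
\sup_y|F_1(y)-F_*(y)|=q^{-1}\sup_z|G(z,a;0)-G(z,a;t)|\lesssim|t|\lesssim c_0\varepsilon .
$$
Thus both ends belong to $\mathcal P_\varepsilon$ when $c_0$ is small.

By (B.6), all $t$-derivatives of $\partial_uV_t$ are bounded in $L^2(0,1)$ for $|t|\le1/2$. Lemma A1 therefore gives
$$
\partial_uV_t=\sum_{j=1}^{k-1}t^j\,\partial_u(P_0\pi_j)+O(|t|^k)\quad\text{in }L^2(0,1). \tag{B.8}
$$

*Case 1: $d\ge\kappa\Delta$.* Take $I=[0,\Delta]$, $r(0)=0$ and $\gamma=d$. Then $r=O(d\Delta)$ and $\delta=d\{1+O(\Delta^2)\}$ on $I$, so $r(\Delta)\asymp d\Delta$. By (7) and (B.8), $H\lesssim d\Delta^2+d^2\Delta\lesssim d^2\Delta$. This gives (B.7).

*Case 2: $d<\kappa\Delta$.* Choose an interval $I_0$ and a number $\beta_0$ as follows.

- For $k\in\{3,4\}$, take $I_0=[1-\sqrt3,1+\sqrt3]$ and $\beta_0=2$. The averages of $x,x^2,x^3$ on $I_0$ are $1,2,4$. Hence $\int_{I_0}(\beta_0-x)x^jdx=0$ for $j=1,2$.
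- For $k=5$, take $I_0=[1-\sqrt5,1+\sqrt5]$ and $\beta_0=8/3$. The averages of $x,\dots,x^5$ are $1,\ 8/3,\ 6,\ 16,\ 128/3$. Hence $\int_{I_0}(\beta_0-x)x^jdx=0$ for $j=1,3,4$.

In both cases, $\int_{I_0}x\,dx$ and $\int_{I_0}(\beta_0-x)\,dx$ are positive.

Let $I=\Delta I_0$. For $\beta\in[0,4]$, take the ridge with $r(0)=d/\Delta<\kappa$ and $\gamma=d\beta$. By (3) and Gronwall's inequality, $r(t)=r(0)+O(d\Delta)$ on $I$. Thus
$$
\delta(\Delta x)=d\{\beta-x+O(\Delta^2)\},\qquad x\in I_0,
$$
and
$$
\mu_j:=\int_I\delta\,t^j\,dt=d\Delta^{j+1}\Big\{\int_{I_0}(\beta-x)x^j\,dx+O(\Delta^2)\Big\}.
$$

If $k=4$, then $c_3=0$, so Lemma A1 gives $\pi_3=\omega\pi_1$ for a constant $\omega$. Otherwise set $\omega=0$. We have
$$
\frac{\mu_1+\omega\mu_3}{d\Delta^2}=(\beta-\beta_0)\int_{I_0}x\,dx+O(\Delta^2).
$$
By the intermediate value theorem, some $\beta=\beta_0+O(\Delta^2)$ makes $\mu_1+\omega\mu_3$ exactly zero. With this choice, the following hold.

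- If $k=3$, then $\mu_1=0$ and $\mu_2=O(d\Delta^5)$.
- If $k=4$, then $\mu_1\pi_1+\mu_3\pi_3=0$ and $\mu_2=O(d\Delta^5)$.
- If $k=5$, then $\mu_1=0$, $\pi_2=0$, $\mu_3=O(d\Delta^6)$ and $\mu_4=O(d\Delta^7)$.

In each case, (B.8) shows that the first term of (7) is $O(d\Delta^{k+1})$. The second is $O(d^2\Delta)$, because $\delta$ and $rt$ are $O(d)$ on $I$. Finally,
$$
r_2-r_1=\int_Ib\,\delta\,dt=d\Delta\Big\{b(0)\int_{I_0}(\beta_0-x)\,dx+O(\Delta)\Big\}\asymp d\Delta .
$$
This gives (B.7). In both cases, $|r|,|\gamma|,|t|\le2\kappa$ when $c_0$ is small. ∎

### B.5 Proof of Theorem 2

All $O_P$ bounds below are uniform over the model. Kendall's coefficient gives error $O_P(n^{-1/2})$ for fully observed pairs. Since $p$ is fixed, it suffices to analyze one run of Algorithm 1.

*Estimation of $M_1$ and $M_2$.* Let $\Phi_n$ and $\Phi_n^*$ be the empirical distribution functions of the latent values $X_i$ and the simulated values $\hat X_i$. Because the two samples are matched by rank,
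$$
\frac1n\sum_i\big(|\hat X_i-X_i|+|\hat X_i^2-X_i^2|\big)\le\int|\Phi_n-\Phi_n^*|\,(1+2|x|)\,dx .
$$
The expectation of the right side is at most
$$
(2/n)^{1/2}\int\{\Phi(1-\Phi)\}^{1/2}(1+2|x|)\,dx=O(n^{-1/2}).
$$
We may therefore replace $\hat X_i$ by $X_i$.

The functions $X\mathbf 1\{R=0,U\le u\}$ and $(X^2-1)\mathbf 1\{R=0,U\le u\}$, indexed by $u$, form VC-subgraph classes with envelope $1+X^2$. For such a class, the expected largest deviation of sample means from expectations is $O(n^{-1/2})$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Using $\hat U_i$ in place of $U_i$ replaces $u$ by the order statistic $U_{(\lfloor n_0u\rfloor)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this moves $u$ by $O_P(n^{-1/2})$, uniformly on $[1/4,3/4]$. The functions $M_1,M_2$ are uniformly Lipschitz on $[1/8,7/8]$. Since also $M_1(1)=\gamma\phi(a)$, we conclude that
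$$
\|\hat M_1-M_1\|+\|\hat M_2-M_2\|+|\hat a-a|+|\hat\gamma-\gamma|=O_P(n^{-1/2}).
$$

*The retained set.* The functions $M_i$ are smooth in all parameters. For large $K_0$ and $n$, the following therefore hold with probability as close to one as we wish:

- the true pair $(r,\rho)$ is retained;
- every retained pair is at distance $D\lesssim n^{-1/2}$ from the truth in the sense of Lemma 2, with both evaluated at the true $(a,\gamma)$;
- $\hat a$ is within $O(n^{-1/2})$ of $a$, and the proportion in Step 4 is within $O(n^{-1/2})$ of its expectation.

We work on this event.

*The auxiliary quantile.* The expectation just mentioned is $G[\Phi^{-1}\{F_1(y_0)\},a;\rho]$. By (2), it is within $\varepsilon$ of $G\{\Phi^{-1}(\tau),a;\rho\}$. The criterion in Step 4 is thus $O(\varepsilon+n^{-1/2})$ at the true pair, and hence at the minimizer. The derivative $\partial_tG\{\Phi^{-1}(\tau),a;t\}$ is bounded away from zero for $|t|\le1-\zeta$. It follows that
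$$
|\hat\rho-\rho|\lesssim\varepsilon+n^{-1/2}. \tag{B.9}
$$

If $|\hat\rho-\rho|\le n^{-1/(4k+2)}$, then $|\hat\rho-\rho|\lesssim\Delta_n$, and (4) gives $|\hat r-r|\lesssim\psi_n(\varepsilon)$.

Otherwise, (B.9) implies $\Delta_n\asymp n^{-1/(4k+2)}$. Then (5) gives
$$
|\hat r-r|\lesssim n^{-1/2+k/(4k+2)}=n^{-(k+1)/(4k+2)}\asymp\psi_n(\varepsilon).\qquad∎
$$

### B.6 Proof of Corollary 1

For the upper bound, let $y_0$ be the $\lceil N/2\rceil$th order statistic of the external sample, and let $\tau=1/2$. Then $|F_1(y_0)-1/2|=O_P(N^{-1/2})$, uniformly in $N$ and $F_1$. Apply Theorem 2 conditionally on the external sample. Its constants do not depend on $y_0$, and multiplying $\varepsilon$ by a constant changes $\psi_n$ by at most a constant factor.

For the lower bound, use the pair from Section B.4 with $\varepsilon=N^{-1/2}$ and $F_*$ uniform on $(0,1)$. If $N>n$, the two models have the same $F_1$, so the external sample does not help distinguish them.

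If $N\le n$, the marginal (6) has density $q/\Phi(w)$. The $t$-derivative of its square root has squared $L^2$ norm
$$
\tfrac14E\{\lambda(w)^2\dot w^2\}\lesssim1,
$$
where the expectation is over $z\sim N(0,1)$. The two marginals are therefore at Hellinger distance $O(\Delta)=O(c_0N^{-1/2})$. The joint laws of the two samples are at squared Hellinger distance $O(c_0^2)$, and the two-point argument applies as before. ∎
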